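\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}

\title{Narcissus Resiliency: When One Tail Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Kaplan, Mansour, Moran, Nissim, Stemmer, and Tsfadia (ITCS 2025) proposed \emph{Narcissus resiliency} as a definition of security against data reconstruction. They showed that it expresses established security notions, and that it reaches beyond differential privacy: it is satisfied, for every i.i.d.\ distribution, by a mechanism that publishes an exact count unless the count is extreme. We reprove these results at full strength, with two substantial simplifications.
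\begin{itemize}
\item We replace the multi-case analysis of the counting mechanism by one identity and one application of Markov's inequality. For the same mechanism and the same $\eps$, the additive error drops from $\delta$ to $2(\delta/4)^8$.
\item We derive both characterizations of differential privacy, and the composition theorem, from a single formula for the attacker's advantage. This removes the case analysis from the composition theorem, along with its loss of a factor of two.
\end{itemize}
\end{abstract}

\section{Introduction}

An attacker who guesses something correct about a dataset need not have learned anything, since the guess might have fit a fresh dataset equally well. Cohen et al.~\cite{CKM} built a security definition on this observation, by scoring the same guess against two datasets.

\begin{definition}[Narcissus resiliency \cite{CKM}]\label{def:nr}
Fix a mechanism $\cM$ and a $\{0,1\}$-valued relation $R$. Given a distribution $\cD$ on datasets and an attacker $\cA$, draw $S,T\gets\cD$ independently, then $y\gets\cM(S)$ and $z\gets\cA(y)$. The \emph{advantage} of $\cA$ is
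\[
\Adv_\eps=\Pr[R(S,z)=1]-e^\eps\Pr[R(T,z)=1].
\]
We call $\cM$ \emph{$(\eps,\delta,\cF)$-$R$-Narcissus-resilient}, or \emph{resilient} for short, if $\Adv_\eps\le\delta$ for every attacker and every $\cD$ in the family $\cF$.
\end{definition}

Unless stated otherwise, an attacker is an arbitrary randomized map. All functions and events are assumed measurable.

The paper \cite{CKM} does not label any one statement as its main theorem. Its introduction supports Definition~\ref{def:nr} with the following two-part claim, which we take as its main result. Statement numbers from \cite{CKM} refer to the full arXiv version.

\begin{theorem}[\cite{CKM}, informal]\label{thm:main}\leavevmode
\begin{enumerate}
\item Security against membership inference, differential privacy, one-wayness, and security of encryption are all instances of Narcissus resiliency.
\item There is a deterministic mechanism for counting queries that is resilient, for all i.i.d.\ distributions, against guessing the value of the query on one record.
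\end{enumerate}
\end{theorem}

Most of the technical work in \cite{CKM} goes into the second part. The mechanism is very simple, yet its analysis must track where the unknown mean lies relative to a cutoff. This raises the following question.

\begin{question}\label{q}
Is there a single argument for resiliency that works for every value of the mean?
\end{question}

We give such an argument, and prove both parts of Theorem~\ref{thm:main} without using any lemma of \cite{CKM} or any external concentration bound. The formal statements are Theorems~\ref{thm:mi}, \ref{thm:dp}, and~\ref{thm:crypto} for the first part, and Corollary~\ref{cor:count} for the second.

\subsection{Protecting an exact count}

The mechanism releases the fraction of records that satisfy a predicate, and aborts if this fraction is within $\tau$ of $0$ or $1$. Let $p$ be the probability that a record satisfies the predicate. The proof in \cite{CKM} sets out to show that, for most outputs, the posterior of a record's value is close to its prior in both directions. It treats three ranges of $p$ and splits the middle one again. In that range, where $p$ is near $\tau$, it needs a \emph{lower} bound on the posterior after an abort. For this it invokes a conditional tail inequality, in addition to the Bernstein-type bound used elsewhere.

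Definition~\ref{def:nr} asks for less than this. A guess is profitable only when it is \emph{more} likely to be right on $S$ than on $T$. We therefore account for the guesses $0$ and $1$ separately, and for each we ask only whether the guessed value is overrepresented in $S$.
\begin{itemize}
\item Samples in which the value is rare all give the same output. The attacker cannot choose among them, and on average the value is not overrepresented in them. They yield no profit.
\item In the remaining samples, a profit requires a count that is both above the cutoff and more than $e^\eps$ times its mean. This is unlikely whatever the mean is.
\end{itemize}
These two observations make up the proof in Section~\ref{sec:count}. It never compares $p$ with $\tau$, and never computes the posterior after an abort.

\subsection{Expressing other notions}

For the first part of Theorem~\ref{thm:main}, we describe an attacker by its success probability as a function of what it sees. The advantage is linear in this function. For a pair of datasets the resulting formula, Equation~\eqref{eq:pair}, gives both directions of the characterization of differential privacy. It also shows that at $\eps=0$ the best advantage is a fixed multiple of a total variation distance. The composition theorem, which \cite{CKM} proves through five auxiliary relations and a reduction, follows at once.

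The original proofs of the individual equivalences were already close to unwinding definitions. We shorten them so that all of Theorem~\ref{thm:main} is covered, but their ideas are those of \cite{CKM}. The arguments that differ in substance are in Sections~\ref{sec:count} and~\ref{sec:comp}. We do not revisit the results of \cite{CKM} on Kolmogorov complexity.

\subsection{Additional related works}

\paragraph{Narcissus resiliency.}
Kulynych et al.~\cite{KGK} and Swanberg et al.~\cite{SAH} bound the success of attacks on differentially private mechanisms, and relate their bounds to Definition~\ref{def:nr}. Such bounds do not cover the deterministic mechanism studied here. Kaplan et al.~\cite{KMNS} give a Bayesian version of the definition, and analyze exact averages in high dimension under a specific prior. We know of no earlier simplification of the counting or composition proofs.

\paragraph{Privacy without added noise.}
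Bhaskar et al.~\cite{BBG} and Grining and Klonowski~\cite{GK} study how randomness in the data can protect an exact sum. Li, Qardaji, and Su~\cite{LQS} and Bharadwaj and Cormode~\cite{BC} obtain differential privacy by subsampling and then suppressing small counts. The analysis in \cite{BC} is the closest to ours. Its bad event is also that a binomial variable exceeds both a threshold and a multiple of its mean, and it is controlled by a Chernoff bound. What we add is the direct reduction of the Narcissus advantage, including the contribution of aborts, to an event of this form. The exponential-moment step is Chernoff's method~\cite{Che}, and the symmetry of the records given their count is already used in \cite{CKM}.

\paragraph{Tests and divergences.}
It is standard to identify the best distinguishing advantage with total variation distance, and to view $(\eps,\delta)$-differential privacy as a bound on a similar divergence; see Barthe and Olmedo~\cite{BO}. Sections~\ref{sec:express} and~\ref{sec:comp} take this viewpoint.

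\section{Expressiveness through tests}\label{sec:express}

A \emph{test} is a function $\phi$ with values in $[0,1]$. For a distribution $P$ we write $P\phi$ for the expectation of $\phi$ under $P$, and we extend this notation linearly in $P$.

\subsection{Membership inference}

\begin{definition}[\cite{SSSS,YGFJ}, as used in \cite{CKM}]
Let $\cD$ be a distribution on $\cX$ and let $\cM:\cX^n\to Y$. Draw $S\gets\cD^n$, $y\gets\cM(S)$, a uniformly random entry $x$ of $S$, and an independent $x'\gets\cD$. The mechanism is \emph{$(\delta,\cD)$-MI-secure} if every $\cA$ satisfies
\[
\bigl|\Pr[\cA(y,x)=1]-\Pr[\cA(y,x')=1]\bigr|\le\delta.
\]
\end{definition}

In the matching Narcissus game, the attacker outputs a possibly randomized predicate $f$ on $\cX$, and $R_{\rm MI}(S,f)$ is the value of $f$ on a uniformly random entry of $S$.

\begin{theorem}[{\cite[Theorem 2.3]{CKM}}]\label{thm:mi}
Being $(\delta,\cD)$-MI-secure is equivalent to being $(0,\delta,\{\cD^n\})$-$R_{\rm MI}$-resilient.
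\end{theorem}

\begin{proof}
An attacker of either kind defines a test $\phi$ on $Y\times\cX$, namely its probability of accepting a given record after seeing a given output. Every test arises from both kinds. Put $d(\phi)=\E\phi(y,x)-\E\phi(y,x')$. A random entry of $T$ can serve as $x'$, so resiliency says that $d(\phi)\le\delta$ for all $\phi$. MI-security says that $|d(\phi)|\le\delta$ for all $\phi$. These agree because $d(1-\phi)=-d(\phi)$.
\end{proof}

\subsection{Differential privacy}

\begin{definition}[\cite{DMNS}]
Two datasets in $\cX^n$ are \emph{neighbors} if they disagree in exactly one position. A mechanism $\cM$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\cM(S_0)\in B]-e^\eps\Pr[\cM(S_1)\in B]\le\delta$ for all neighbors $S_0,S_1$ and all events $B$.
\end{definition}

\begin{definition}[Paired resiliency {\cite[Definition B.2]{CKM}}]
In the \emph{paired} version of Definition~\ref{def:nr}, the distribution $\cD$ outputs a pair $(S_0,S_1)$, and $(S,T)=(S_b,S_{1-b})$ for a uniform bit $b$. Let $\cF_{\rm nb}$ consist of the point masses on pairs of neighbors.
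\end{definition}

Fix a pair $(S_0,S_1)$. Let $P_b$ be the distribution of $\cM(S_b)$, and let $\phi_b(y)=\Pr[R(S_b,\cA(y))=1]$. Averaging over $b$ gives
\begin{equation}\label{eq:pair}
2\,\Adv_\eps=(P_0-e^\eps P_1)\phi_0+(P_1-e^\eps P_0)\phi_1 .
\end{equation}

\begin{theorem}[{\cite[Theorem B.4]{CKM}}]\label{thm:dp}
In the paired version, an $(\eps,\delta)$-differentially private mechanism is $(\eps,\delta,\cF_{\rm nb})$-$R$-resilient for every $R$. Any other mechanism fails to be $(\eps,\delta/2,\cF_{\rm nb})$-$R$-resilient for some $R$.
\end{theorem}

\begin{proof}
A test is an average of indicators, $\phi=\int_0^1\one\{\phi>s\}\,ds$, so privacy bounds each term of \eqref{eq:pair} by $\delta$. If instead $S_0,S_1,B$ violate privacy, let $\cA(y)=\one_B(y)$ and $R(S,z)=\one\{S=S_0,\ z=1\}$. Then $\phi_0=\one_B$ and $\phi_1=0$, so $2\,\Adv_\eps>\delta$.
\end{proof}

Appendix~\ref{app:crypto} treats the cryptographic notions, and Appendix~\ref{app:dp} transfers Theorem~\ref{thm:dp} to the unpaired definition.

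\section{Thresholded counting is Narcissus resilient}\label{sec:count}

Fix a predicate $q:\cX\to\{0,1\}$, and let $\cF_{\rm iid}$ be the family of i.i.d.\ distributions on $\cX^n$. The attacker outputs $(i,b)\in[n]\times\{0,1,\bot\}$. For $S=(x_1,\dots,x_n)$ we set $R_q(S,(i,b))=\one\{q(x_i)=b\}$, so the guess $\bot$ is an abstention.

\begin{algo}[Mechanism $\cM_t$ with threshold $t>0$]
Count $K_b=|\{i:q(x_i)=b\}|$ for $b\in\{0,1\}$. Release $K_1/n$ if both counts are at least $t$, and release $\bot$ otherwise.
\end{algo}

This is Algorithm~A.1 of \cite{CKM}, with its cutoff written as $\tau=t/n$. As it is deterministic, it is not differentially private for any $\delta<1$ unless it is constant.

\begin{theorem}\label{thm:count}
Let $\eps,t>0$ and put $c=\eps-1+e^{-\eps}>0$. For every $n$, the mechanism $\cM_t$ is $(\eps,\,2e^{-ct},\,\cF_{\rm iid})$-$R_q$-resilient.
\end{theorem}

\begin{proof}
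Fix an i.i.d.\ distribution and an attacker. Let $\mu_b=\E K_b$, and let $a_b(y)$ be the probability that on input $y$ the attacker guesses the value $b$, at any index. Condition on the counts and on the attacker's coins, which fixes the guess. By symmetry each record of $S$ then has value $b$ with probability $K_b/n$, whereas each record of $T$ has value $b$ with probability $\mu_b/n$. Hence
\begin{equation}\label{eq:count}
\Adv_\eps=\sum_{b\in\{0,1\}}\E\left[a_b(y)\cdot\frac{K_b-e^\eps\mu_b}{n}\right].
\end{equation}
We bound each summand by $e^{-ct}$, dropping the subscript $b$.

On the event $K<t$ we have $y=\bot$, so $a(y)$ is a nonnegative constant there. Conditioning on $K<t$ cannot raise the mean of $K$, so this event contributes at most $0$.

On the event $K\ge t$ the integrand is at most $1$, and it is positive only if $\mu<e^{-\eps}K$. When that happens,
\[
W:=\eps K-(e^\eps-1)\mu\;\ge\;\eps K-(1-e^{-\eps})K\;=\;cK\;\ge\;ct .
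\]
The summand is thus at most $\Pr[W\ge ct]$. Since $K$ is binomial,
\[
\E e^{\eps K}=\bigl(1+(e^\eps-1)\mu/n\bigr)^n\le e^{(e^\eps-1)\mu}.
\]
That is, $\E e^W\le1$, and Markov's inequality gives $\Pr[W\ge ct]\le e^{-ct}$.
\end{proof}

This answers Question~\ref{q}. It remains to substitute the threshold chosen in \cite{CKM}.

\begin{corollary}[{\cite[Claim A.2]{CKM}}, strengthened]\label{cor:count}
For $\eps,\delta>0$ let
\[
\gamma=\frac{6e^\eps(1-\delta)-2}{e^\eps(1-\delta)-1},\qquad t=(\gamma^2+2\gamma)\ln(4/\delta),
\]
and suppose that $\gamma\ge6$. Then for every $n$, the mechanism $\cM_t$ is $(\eps,\,2(\delta/4)^8,\,\cF_{\rm iid})$-$R_q$-resilient. In particular, it is $(\eps,\delta,\cF_{\rm iid})$-$R_q$-resilient.
\end{corollary}

\begin{proof}
We have $\gamma=6+4/(e^\eps(1-\delta)-1)$, so $\gamma\ge6$ forces $e^\eps(1-\delta)>1$, and hence $\delta<1$. With $u=1-e^{-\eps}$,
\[
\gamma\ge4+\frac{4}{e^\eps-1}=\frac4u
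\qquad\text{and}\qquad
c=-\ln(1-u)-u\ge\frac{u^2}{2}.
\]
Therefore $ct\ge8\ln(4/\delta)$, and $2e^{-ct}\le2(\delta/4)^8\le\delta$.
\end{proof}

If additive error $\delta$ is all that is wanted, Theorem~\ref{thm:count} allows the threshold $t=\ln(2/\delta)/c$. By the last calculation, this is at most one eighth of the original threshold.

\section{On composing resilient mechanisms}\label{sec:comp}

Theorem~D.2 of \cite{CKM} is the following statement with $2\sum_i\delta_i$ in place of $\sum_i\delta_i$. Recall that the total variation distance is $\TV(P_0,P_1)=\max_\phi(P_0-P_1)\phi$, the maximum being over tests.

\begin{theorem}\label{thm:comp}
Fix a relation $R$, and suppose that $\cM_i$ is $(0,\delta_i,\cF_{\rm nb})$-$R$-resilient in the paired version, for $i=1,\dots,k$. Then $(\cM_1,\dots,\cM_k)$, run with independent coins, is $(0,\sum_i\delta_i,\cF_{\rm nb})$-$R$-resilient.
\end{theorem}

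\begin{proof}
Fix neighbors $S_0,S_1$, and let $m$ and $m+w$ be the least and greatest values of $R(S_0,z)-R(S_1,z)$ over all guesses $z$. For any mechanism, \eqref{eq:pair} reads
\[
2\,\Adv_0=(P_0-P_1)(\phi_0-\phi_1).
\]
Here $\phi_0-\phi_1=m+w\phi$ for some test $\phi$, and the attacker can realize every test by randomizing between two extreme guesses. The constant $m$ cancels, so
\[
\max_{\cA}\Adv_0=\frac w2\cdot\TV(P_0,P_1).
\]
The factor $w/2$ does not depend on the mechanism. Total variation distance is subadditive over product distributions, as one sees by replacing one coordinate at a time. Hence the best advantage against $(\cM_1,\dots,\cM_k)$ is at most the sum of the best advantages against the $\cM_i$.
\end{proof}

\appendix

\section{Cryptographic notions as Narcissus resiliency}\label{app:crypto}

The arguments in this appendix are those of \cite{CKM}, in condensed form. Let $\lambda$ be a security parameter. Call a mechanism \emph{computationally resilient} if, in the paired version, $\Adv_0$ is bounded above by a negligible function of $\lambda$ for every non-uniform polynomial-time attacker. The mechanism may interact with the attacker. There are three settings.

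\begin{itemize}
\item \emph{One-way functions.} Let $f$ be efficiently computable and \emph{well spread}, meaning that $\nu(\lambda)=\max_v\Pr_{x\gets\{0,1\}^\lambda}[f(x)=v]$ is negligible. Take $S_0,S_1$ independent and uniform in $\{0,1\}^\lambda$, with $\cM=f$ and $R(x,z)=\one\{f(x)=f(z)\}$. Security means that efficient attackers find a preimage of $f(S)$ with only negligible probability.

\item \emph{Private-key encryption.} The family consists of the fixed pairs $S_0=(0,m_0)$, $S_1=(1,m_1)$ with $m_0,m_1\in\{0,1\}^\lambda$. On input $S_b$, the mechanism encrypts $m_b$ under a fresh key.

\item \emph{Public-key encryption.} Here $S_0=0$ and $S_1=1$. On input $S_b$, the mechanism sends a fresh public key, receives $m_0,m_1\in\{0,1\}^\lambda$, and returns an encryption of $m_b$.
\end{itemize}
In the last two settings the guess $z$ is a bit and $R(S_b,z)=\one\{z=b\}$. Security, against eavesdropping and chosen-plaintext attacks respectively, means that efficient attackers guess $b$ with probability at most negligibly above $1/2$.

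\begin{theorem}[{\cite[Theorems C.5, C.8, and C.12]{CKM}}]\label{thm:crypto}
In each of these settings, security is equivalent to computational resiliency.
\end{theorem}

\begin{proof}
For one-way functions, $\Pr[R(S,z)=1]$ is the probability of inverting. Also $\Pr[R(T,z)=1]\le\nu(\lambda)$, because $T$ is independent of $z$. So $\Adv_0$ is within $\nu(\lambda)$ of the probability of inverting. For encryption, exactly one of $R(S,z)$ and $R(T,z)$ equals $1$, so $\Adv_0=2\Pr[z=b]-1$.
\end{proof}

\section{Differential privacy without pairing}\label{app:dp}

Let $\cF_{\rm unif}$ consist of the uniform distributions on sets $\{S_0,S_1\}$ of two neighbors. For $\eps,\delta\ge0$ put $\tilde\eps=\ln\frac{2}{1+e^{-\eps}}\le\eps$ and $\tilde\delta=\delta e^{-\eps}/4$.

\begin{corollary}[{\cite[Theorem F.1]{CKM}}]
Under Definition~\ref{def:nr}, an $(\eps,\delta)$-differentially private mechanism is $(\eps,\delta,\cF_{\rm unif})$-$R$-resilient for every $R$. Any other mechanism fails to be $(\tilde\eps,\tilde\delta,\cF_{\rm unif})$-$R$-resilient for some $R$.
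\end{corollary}

\begin{proof}
Let $\alpha$ and $\beta$ be the attacker's success probabilities on $S$ and on $T$ in the paired game. In the unpaired game $T=S$ with probability $1/2$, so these probabilities become $\alpha$ and $(\alpha+\beta)/2$. The unpaired advantage at $\tilde\eps$ is therefore
\[
\alpha-e^{\tilde\eps}\cdot\frac{\alpha+\beta}{2}=\frac{\alpha-e^\eps\beta}{1+e^\eps}.
\]
By Theorem~\ref{thm:dp}, this is at most $\delta$ for a private mechanism, which suffices since $\tilde\eps\le\eps$. For any other mechanism, the same theorem gives a pair, a relation, and an attacker for which it exceeds $\delta/(2+2e^\eps)\ge\tilde\delta$.
\end{proof}

\end{document}
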